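\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\e{\varepsilon}
\def\err{{\mathrm{err}}}

\begin{document}

\begin{frontmatter}

\title{Can a Borel reduction to the line keep nearest neighbours near?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pestov showed that the $k$-NN classifier stays universally consistent when its domain is mapped into the real line by a Borel isomorphism. Such a map may put distant points side by side, and his theorem gives no guarantee for a finite sample. We show that the reduction can be made to respect the geometry of the data. Every unlabelled dataset in a complete separable metric space determines a random Borel reduction to the line such that, for each query and each $k$, with confidence $1-\delta$, the $k$ nearest neighbours on the line are $C/\delta$-approximate $k$ nearest neighbours in the original metric. Here $C$ is an absolute constant, and the order $1/\delta$ is optimal. The resulting one-dimensional $k$-NN classifier is universally consistent and attains the minimax rates given by the intrinsic dimension of the data. No reduction of the Hilbert space to the line that is fixed in advance attains any rate on the same classes.
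\end{abstract}

\end{frontmatter}

\section{Introduction}

The usual model of classification depends on the domain only through its Borel structure, and every complete separable metric space is Borel isomorphic to a subset of the line. From this Pestov deduced the central result of \cite{pestov:13}: one can map the data into $\R$ by a Borel isomorphism, run the $k$-NN classifier there, and obtain a universally consistent rule. In his experiments some datasets survived the reduction well and others did not, and he raised the problem of finding a good reduction for a given dataset. Further experiments are due to Hatko \cite{hatko}.

The qualitative side of the subject is by now well understood. The complete separable metric spaces in which the $k$-NN rule is universally consistent, and which can therefore serve as targets of a reduction, are exactly those of sigma-finite Nagata dimension \cite{CG,CKP,pestov:III}. Several other rules are universally consistent in all separable metric spaces \cite{HKSW,GW}, and rates of convergence for nearest neighbour and prototype rules in metric spaces are given in \cite{CD,GW,GKW}. These results leave open how much has to be lost in passing to the line.

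The natural way to measure the loss is that of approximate similarity search. Take the $k$ datapoints nearest to a query after the reduction, and compare their true distance from the query with the true $k$-NN radius. The best general bound for this ratio that we know how to extract from the literature comes from the random partitions of Calinescu, Karloff and Rabani \cite{CKR}, as analysed by Mendel and Naor \cite{MN}. Taken at all scales, they give a ratio $O(\delta^{-1}\log n)$ with confidence $1-\delta$, for a query belonging to the $n$-point dataset.

Related constructions also pay for size or for dimension. The embeddings of Indyk and Naor \cite{IN} have a target dimension growing with the doubling dimension of the data. For the local embeddings of Abraham, Bartal and Neiman \cite{ABN}, both distortion and dimension grow with a prescribed $k$; see \cite{MD} for a related problem on ultrametrics. Locality-sensitive orderings \cite{CHJ,filtser} use many linear orders in place of one. For a single value of $k$, constant factors are known for the related problem of clustering with a minimum cluster size \cite{EMMZ}.

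Our main result (Theorem \ref{th:main}) is that neither size nor dimension matters. Every dataset admits one random Borel reduction to the line, serving all queries and all values of $k$, for which the ratio is at most $C/\delta$ with confidence $1-\delta$, where $C$ is an absolute constant. The logarithm disappears because we do not try to keep a query together with its true neighbours. It is enough to keep it together with equally many points that are almost as close.

This strengthens Pestov's reduction of learning to the one-dimensional case (Theorem \ref{th:learn}). Build the reduction from one half of the sample, without looking at the labels, and run the ordinary $k$-NN rule on the line with the other half. The classifier is still universally consistent in every complete separable metric space. In addition it satisfies finite-sample bounds of the same form as the $k$-NN rule in the original metric, and attains the minimax rates, with constants that do not depend on the domain.

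We then show that the form of these results is forced. The order $1/\delta$ cannot be improved even in the plane, so the reduction has to be random. It also has to depend on the data. In particular, under any fixed reduction of $\R^d$ to the line, a sample of size proportional to $d$ may be needed merely to tell apart two tiny, distant clusters.

We begin by recalling the model and Pestov's theorem, and then treat the results in the order above.

\section{Stone's theorem and Borel reduction\label{s:stone}}

Throughout, $(\Omega,\rho)$ is a complete separable metric space and $B(x,r)$ is the closed ball of radius $r\geq 0$. A learning problem is the law of a random pair $(X,Y)\in\Omega\times\{0,1\}$. It is described by the law $\mu$ of $X$ and the {\em regression function} $\eta(x)=\P[Y=1\mid X=x]$. The error of a Borel classifier $g$ is $\err(g)=\P[g(X)\neq Y]$. Its least value, the {\em Bayes error} $\ell^\ast$, is attained by the indicator $g^\ast$ of $\{\eta\geq 1/2\}$. If $g$ is the indicator of $\{\hat\eta\geq 1/2\}$ for some function $\hat\eta$, then (\cite{DGL}, Theorem 2.2)
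\begin{equation}
\err(g)-\ell^\ast=2\int_{\{g\neq g^\ast\}}\left|\eta-\tfrac12\right|d\mu\leq 2\int|\hat\eta-\eta|\,d\mu .
\label{eq:excess}
\end{equation}
A learning rule, possibly randomized, is {\em universally consistent} if its expected error tends to $\ell^\ast$ for every learning problem. Stone \cite{stone} proved this for the $k$-NN rule in $\R^d$ when $k\to\infty$ and $k/n\to 0$.

By a {\em reduction} we mean a Borel injection $\phi\colon\Omega\to\R$. Reductions exist, even with values in $[0,1]$, and each is a Borel isomorphism onto a Borel subset of the line (\cite{kechris}, Section 15). A {\em dataset} is a finite sequence $x_1,\ldots,x_n$ in $\Omega$, with repetitions allowed. The $k$ {\em $\phi$-neighbours} of $x\in\Omega$ are the $k$ terms with the smallest values of $|\phi(x_i)-\phi(x)|$, ties being broken by index. The {\em $k$-NN rule through $\phi$} predicts $1$ if at least half of their labels are $1$, and $0$ otherwise.

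\begin{theorem}[Pestov \cite{pestov:13}]
\label{th:pestov}
For every fixed reduction $\phi$, the $k$-NN rule through $\phi$ is universally consistent when $k\to\infty$ and $k/n\to 0$.
\end{theorem}

In \cite{pestov:13} the line may be replaced with any metric space in which the $k$-NN rule is universally consistent. We will need the one-dimensional case of Stone's lemma \cite{stone}, and include a proof that covers ties.

\begin{lemma}
\label{l:stone}
Let $\phi$ be a fixed reduction, let $X_0,X_1,\ldots,X_n$ be i.i.d.\ with law $\mu$, and let $V$ be the set of indices of the $k$ $\phi$-neighbours of $X_0$ among $X_1,\ldots,X_n$. For every Borel function $h\geq 0$,
\[\E\,\frac1k\sum_{i\in V}h(X_i)\leq 3\int h\,d\mu .\]
\end{lemma}

\begin{proof}
Put $T_i=\phi(X_i)$. The terms with $T_i=T_0$ have $X_i=X_0$ and contribute at most $\int h\,d\mu$. Let $E_{ji}$ be the event that $T_i\neq T_j$ and fewer than $k$ indices $l\neq j$ satisfy $|T_l-T_j|<|T_i-T_j|$. For every remaining $i\in V$ the event $E_{0i}$ occurs.

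Among the indices $j$ for which $E_{j0}$ occurs and $T_j>T_0$, take one with the largest $T_j$. All the others are strictly closer to $T_j$ than $T_0$ is, so there are at most $k$ such indices in all. The same holds on the left of $T_0$. By exchangeability,
\[\sum_{i=1}^n\E\left[h(X_i)1_{E_{0i}}\right]=\E\Bigl[h(X_0)\sum_{j=1}^n1_{E_{j0}}\Bigr]\leq 2k\int h\,d\mu ,\]
and the lemma follows. \qed
\end{proof}

\section{Approximate similarity search on the line}

\subsection{Definitions and statement of result}

Let $Z=(z_1,\ldots,z_n)$ be a dataset and $1\leq k\leq n$. Write $\e_k(x)$ for the least $r$ such that $B(x,r)$ contains at least $k$ terms of $Z$, and put
\[\e_k^\ast(x)=\max\{\e_k(x),\e_k(z_1),\ldots,\e_k(z_n)\}.\]
Given a reduction $\phi$, let $R_k(x)$ be the largest $\rho$-distance from $x$ to one of its $k$ $\phi$-neighbours in $Z$. In the terminology of \cite{pestov:13}, the inequality $R_k(x)\leq(1+c)\e_k(x)$ says that the $\phi$-neighbours are $(k,c)$ approximate nearest neighbours of $x$.

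\begin{theorem}
\label{th:main}
Let $C=6\cdot10^6$. With every dataset $Z$ in a complete separable metric space $\Omega$ one can associate a random reduction $\phi_Z\colon\Omega\to\R$ such that, for every $x\in\Omega$ and every $k\leq n$,
\begin{equation}
\P\left[R_k(x)>\lambda\,\e_k(x)\right]\leq\frac C\lambda\qquad\mbox{for all }\lambda>0.
\label{eq:main}
\end{equation}
Moreover, $R_k(x)\leq C\e_k^\ast(x)$ for every realization of $\phi_Z$.
\end{theorem}

\begin{remark}
The probability refers only to the coin tosses of the construction. The dataset and the query are arbitrary, and $\phi_Z$ does not depend on $x$, $k$ or $\lambda$. We have not tried to optimize $C$.
\end{remark}

Here is the idea of the proof. We build nested partitions of the data, from small scales to large, in which every part contains a designated ball. At each scale a part may be dissolved into a neighbour. We arrange that, when this happens, the new designated ball is at least as populous as the balls of the previous scale around all the points that move. Not every part can be dissolved at once, because a long chain of increasingly populous neighbours would produce a set of large diameter. So we spare parts at regular intervals along such chains, with a random offset.

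The greedy choice of separated balls and the construction of nested cells are standard (cf.\ \cite{christ,EMMZ}). Cutting at regularly spaced depths is familiar from the work of Klein, Plotkin and Rao \cite{KPR}. The exact order $1/\lambda$ comes from carrying the chains over from one scale to the next: the chance of being spared then falls by the same factor by which the scale grows.

\subsection{A random hierarchy}

Let $S$ be the set of points occurring in $Z$. Let $r_0$ be one third of the least distance between distinct points of $S$ (or $1$ if $S$ is a singleton), and put $r_j=30^jr_0$ for $j\in\Z$.

A {\em seed of level $j$} is a pair $a=(y,j)$ with $y\in S$. Its {\em ball} is $B(y,r_j)$, its {\em core} is $S\cap B(y,2r_j)$, and its {\em weight} $w(a)=w(y,j)$ is the number of terms of $Z$ in its ball. Put $w_j=\min_{y\in S}w(y,j)$. Distances to a seed are measured to $y$.

We will place {\em tokens} on seeds. A token has the position and the weight of its seed, and a seed is {\em living} if it carries a token. The tokens will form a finite rooted forest. This means that every token $t$ has an arrow to a token $\pi t$, and the only cycles of $\pi$ are its fixed points, called {\em roots}. The {\em depth} of a token is the number of arrows from it to its root.

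At each stage $j=0,1,2,\ldots$ we construct such a forest on seeds of levels $0,\ldots,j$, together with a map $f_j$ from $S$ to the living seeds, so that the following hold.
\begin{enumerate}
\item[(A)] For every token $t$ and every $h\geq0$, we have $w(\pi t)\geq w(t)$ and $\rho(t,\pi^ht)\leq(h+1)r_{j+1}$.
\item[(B)] The roots are exactly the tokens on seeds of level $j$. Such a seed carries at most one token, and no seed carries more than $13$.
\item[(C)] Within distance $2r_{j+1}$ of each $y\in S$ there is a living seed of weight at least $w(y,j)$. Every living seed has weight at least $w_j$.
\item[(D)] We have $\rho(y,f_j(y))\leq4r_{j+1}$ for all $y\in S$, and $f_j$ maps the core of each living seed to that seed.
\end{enumerate}

At stage $0$, put one root on each seed $(y,0)$ and let $f_0(y)=(y,0)$. The core of $(y,0)$ is $\{y\}$, so (A)--(D) hold.

Now let $j\geq1$ and write $r=r_j$. Call {\em old} the living seeds, the tokens and the arrows of stage $j-1$. Stage $j$ has five steps. Choices left open below are made by least index, tokens being indexed in order of creation.

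\medskip\noindent{\em Step 1: birth.}
Go through the seeds of level $j$ in order of non-increasing weight. Accept a seed unless, within distance $12r$ of it, there is a seed already accepted or an old seed of strictly greater weight. Call the accepted seeds {\em new}, and put one root on each. By construction:
\begin{enumerate}
\item[(a)] within distance $12r$ of each $y\in S$ there is either a new seed of weight $\geq w(y,j)$ or an old seed of weight $>w(y,j)$;
\item[(b)] distinct new seeds are more than $12r$ apart, and a new seed is at least as heavy as every old seed within distance $12r$ of it.
\end{enumerate}

\noindent{\em Step 2: linking.}
Do the following for each old root $t$. By (B) it lies on a seed $(y,j-1)$. Take a seed supplied by (a) for $y$, and a token $t'$ that was on this seed at the end of Step 1. Put twelve more tokens $t_1,\ldots,t_{12}$ on $(y,j-1)$, and replace the loop at $t$ with the chain
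\[t\to t_1\to\cdots\to t_{12}\to t'.\]
Call the last arrow {\em long}. Since $w(y,j)\geq w(y,j-1)$, it leads either to a strictly heavier token or to a new root that is at least as heavy. Thus weights do not decrease along arrows, no cycle is created, and only the new roots remain roots.

Consider a path of $h$ arrows, of which $h_0$ are old and $p$ are long. Any two runs of old arrows are separated by a long arrow, so there are at most $p+1$ runs. By (A) for stage $j-1$, the endpoints of the path are at distance at most $(h_0+p+1)r+12pr$. Every long arrow of the path, except possibly the first, is preceded in the path by the twelve other arrows of its chain. Hence $h\geq h_0+13p-12$, and for all tokens $t$ we get
\[\rho(t,\pi^ht)\leq(h+13)r.\]

\noindent{\em Step 3: capture.}
An old seed within distance $6r$ of a new seed $c$ is {\em captured} by $c$; such a $c$ is unique by (b). Delete the tokens of each captured seed, and redirect the arrows that led to them to the root on its captor. By (b), weights still do not decrease along arrows. A path now follows its former course until it would meet a deleted token. It then goes to a root within $6r$ of that token and stays there. Therefore
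\begin{equation}
\rho(t,\pi^ht)\leq(h+19)r.
\label{eq:path}
\end{equation}

\noindent{\em Step 4: thinning.}
Choose $U_j$ uniformly from $\{0,\ldots,29\}$, independently of the past. This is the only random choice of the stage. Keep the roots, and keep those tokens of weight at least $w_j$ whose depth is congruent to $U_j$ modulo $30$. Delete all other tokens. The map $\pi^{30}$ sends kept tokens to kept tokens, and we take it as the arrow map of stage $j$.

Property (A) follows from (\ref{eq:path}), because $(30h+19)r\leq(h+1)r_{j+1}$. Property (B) and the second half of (C) are clear. For the first half of (C), let $b$ be a seed supplied by (a) for $y$. If $b$ is new, take $b$, and if $b$ was captured, take its captor. Otherwise $b$ carried a token $t$ at the end of Step 3. The tokens $t,\pi t,\ldots,\pi^{29}t$ of that forest all have weight at least $w(y,j)\geq w_j$. Either they include a root or their depths cover all residues, so one of them is kept. By (\ref{eq:path}) it lies within $12r+48r=2r_{j+1}$ of $y$.

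\medskip\noindent{\em Step 5: transfer.}
For an old seed $a$, let $\theta(a)=a$ if $a$ is still living, and let $\theta(a)$ be its captor if $a$ was captured. In the remaining case, let $\theta(a)$ be a heaviest living seed within distance $3r_{j+1}$ of $a$; one exists by (C). Put $f_j=\theta\circ f_{j-1}$.

Then $\rho(y,f_j(y))\leq4r+3r_{j+1}\leq4r_{j+1}$. An old seed that is still living keeps its core. If $y$ is in the core of a new seed $c$, then $\rho(f_{j-1}(y),c)\leq4r+2r$, so $f_{j-1}(y)$ is captured by $c$ and $f_j(y)=c$. This proves (D) and completes the construction.

\medskip
The next two lemmas say that a point gains whenever it moves, and that it is unlikely to stay in place for long.

\begin{lemma}
\label{l:move}
If $j\geq1$ and $f_j(y)\neq f_{j-1}(y)$, then $w(f_j(y))\geq w(y,j-1)$.
\end{lemma}

\begin{proof}
Put $a=f_{j-1}(y)$ and $r=r_j$. Suppose that $a$ is captured by $c$. By (C) for stage $j-1$, there is an old seed $b$ with $w(b)\geq w(y,j-1)$ and $\rho(b,y)\leq2r$. Then $\rho(b,c)\leq2r+4r+6r=12r$, so $w(c)\geq w(b)$ by (b).

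Otherwise $a$ lost all its tokens in Step 4. By (C) for stage $j$, a living seed of weight at least $w(y,j)$ lies within $2r_{j+1}+4r\leq3r_{j+1}$ of $a$. The seed $\theta(a)$ is at least as heavy. \qed
\end{proof}

\begin{lemma}
\label{l:stay}
For all $y\in S$ and all integers $i,p\geq0$,
\[\P\left[f_i(y)=f_{i+1}(y)=\cdots=f_{i+p}(y)\right]\leq13\cdot30^{-p}.\]
\end{lemma}

\begin{proof}
We may assume $p\geq 1$. Condition on $U_1,\ldots,U_i$. This determines $a=f_i(y)$ and the at most $13$ tokens on $a$ after Step 2 of stage $i+1$. Since $a$ has level at most $i$, it receives no further tokens, and none of its tokens is a root from then on. The depths used in Step 4 of stage $j$ are determined by $U_1,\ldots,U_{j-1}$. So each of these tokens survives each stage with conditional probability at most $1/30$. The event in question requires one of them to survive $p$ stages. \qed
\end{proof}

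\subsection{Cells}

We now extend the hierarchy to all levels and to the whole domain. For $j<0$ put $f_j(y)=(y,j)$. Let $y(x)$ be the term of $Z$ nearest to $x$, ties being broken by index. The {\em cells of level $j\in\Z$} are the Borel sets
\[Q_j(a)=\{x\in\Omega\colon\rho(x,S)\leq r_j,\ f_j(y(x))=a\},\qquad a\in f_j(S).\]
We also count the singletons $\{y\}$, $y\in S$, as cells, of level $-\infty$.

There are at most $n$ cells of level $j$, and they partition $\{x\colon\rho(x,S)\leq r_j\}$. Each is contained in a cell of level $j+1$. If $j\geq1$ and $r_j\geq\mathrm{diam}\,S$, then exactly one seed is born at stage $j$ and it captures all the old seeds, so there is just one cell of level $j$. Furthermore,
\begin{equation}
\mathrm{diam}\,Q_j(a)\leq242\,r_j,\quad\mbox{and $Q_j(a)$ contains the ball of $a$.}
\label{eq:cell}
\end{equation}
Indeed, for $j\leq0$ the cell equals the ball of $a$. For $j>0$ its diameter is at most $2r_j+8r_{j+1}$ by (D). If $x$ is in the ball of $a$, then $\rho(x,S)\leq r_j$ and $y(x)$ is in the core of $a$, so $x\in Q_j(a)$, again by (D).

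For $m\leq n$, call a cell {\em $m$-full} if it contains a closed ball that is centred in $S$ and holds at least $m$ terms of $Z$. Let $D_m(x)$ be the infimum of the diameters of the $m$-full cells containing $x$.

\begin{lemma}
\label{l:full}
For all $x\in\Omega$, $m\leq n$ and $\lambda>0$,
\[\P\left[D_m(x)>\lambda\e_m(x)\right]\leq C/\lambda\qquad\mbox{and}\qquad D_m(x)\leq C\e^\ast_m(x).\]
\end{lemma}

\begin{proof}
Put $\e=\e_m(x)$. If $\e=0$, then $\{x\}$ is an $m$-full cell and $D_m(x)=0$. So let $\e>0$, put $y=y(x)$, and choose $i\in\Z$ with $2\e\leq r_i<60\e$. Since $\rho(x,y)\leq\e$, we have $w(y,i)\geq m$, and $x\in Q_j(f_j(y))$ for all $j\geq i$.

Let $p\geq0$. If $i\leq0$, the cell $Q_i(f_i(y))$ is $m$-full. If $i>0$, then by Lemmas \ref{l:move} and \ref{l:stay}, outside an event of probability $13\cdot30^{-p}$ there is $j\in(i,i+p]$ with $w(f_j(y))\geq w(y,j-1)\geq m$. In both cases (\ref{eq:cell}) gives
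\[\P\left[D_m(x)>14520\cdot30^p\,\e\right]\leq13\cdot30^{-p}.\]
The first claim is trivial for $\lambda<14520$. For other $\lambda$, take the largest $p$ with $14520\cdot30^p\leq\lambda$, and note that $13\cdot30\cdot14520<C$.

For the second claim, choose $j$ with $\e^\ast_m(x)\leq r_j<30\e^\ast_m(x)$. Then $x$ lies in a cell of level $j$, and $w_j\geq m$. Every seed in $f_j(S)$ has weight at least $w_j$, by (C) if $j\geq0$ and by definition if $j<0$. So this cell is $m$-full, and its diameter is at most $7260\,\e^\ast_m(x)$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

It remains to lay the cells out on the line.

\begin{lemma}
\label{l:line}
There is a reduction $\phi=\phi_Z$ such that, for every cell $Q$,
\begin{equation}
|\phi(x)-\phi(x')|<|\phi(x)-\phi(x'')|\quad\mbox{whenever }x,x'\in Q,\ x''\notin Q.
\label{eq:isolate}
\end{equation}
The value $\phi_Z(x)$ is a Borel function of $(Z,(U_j)_{j\geq 1},x)$.
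\end{lemma}

\begin{proof}
Fix a reduction $\psi\colon\Omega\to[0,1]$. Number the cells of each level $j\in\Z$ by $0,1,\ldots$, in the order in which $Z$ first visits them. Let $e(x)$ be the least $j$ with $\rho(x,S)\leq r_j$, with $e(x)=-\infty$ for $x\in S$. Define the digits
\[\xi_j(x)=\begin{cases}\mbox{the number of the level $j$ cell containing $x$},&j\geq e(x),\\ n+\psi(x),&j=e(x)-1,\\ 0,&j<e(x)-1.\end{cases}\]
They lie in $[0,n+1]$ and vanish for large $j$. With $N=3n+4$, put
\[\phi(x)=\sum_{j\in\Z}\xi_j(x)N^j .\]
The positions below $j$ contribute a number between $0$ and $N^j/3$.

Let $Q$ have level $j\in\Z$. The digits of $x$ and $x'$ agree in all positions $\geq j$, so $|\phi(x)-\phi(x')|\leq N^j/3$. The digits of $x$ and $x''$ differ in position $j$ if $e(x'')\leq j$, and in position $e(x'')-1\geq j$ otherwise. Let $l\geq j$ be the highest position where they differ. There $\xi_l(x)$ is an integer less than $n$, while $\xi_l(x'')$ is an integer or is at least $n$. Thus the two digits differ by at least $1$, and $|\phi(x)-\phi(x'')|\geq2N^l/3$. This proves (\ref{eq:isolate}) for cells of finite level.

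In particular, two points separated by such a cell have different images. Two distinct points not separated by any such cell have the same finite value of $e$, and their digits differ in position $e-1$ and nowhere else. Hence $\phi$ is injective, which gives (\ref{eq:isolate}) for singletons. Finally, each stage is determined by the $U_j$ and by finitely many comparisons of multiples of distances, so all the digits are jointly Borel. \qed
\end{proof}

By (\ref{eq:isolate}), if a cell contains $x$ and at least $k$ terms of a dataset, then it contains all $k$ $\phi$-neighbours of $x$ in that dataset. For the dataset $Z$ this gives $R_k(x)\leq D_k(x)$, and Theorem \ref{th:main} follows from Lemma \ref{l:full}. \qed

\section{The $k$-NN classifier after the reduction}

\subsection{Definition and statement of result}

Given a labelled i.i.d.\ sample of size $2n$ (drop a point if the size is odd), discard the labels of the first half and call it $Z=(Z_1,\ldots,Z_n)$. Let $g_{n,k}$ be the $k$-NN rule through $\phi_Z$, trained on the second half $(X_1,Y_1),\ldots,(X_n,Y_n)$. The radii $\e_m$ and $\e^\ast_m$ still refer to $Z$. Put
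\[m=4k+1+\lceil16\ln n\rceil .\]

Rates of convergence require assumptions, and we use three standard ones, with $0<\alpha\leq1$, $\beta\geq0$ and $s,\kappa,L,M>0$.
\begin{enumerate}
\item[(H1)] $|\eta(x)-\eta(x')|\leq L\rho(x,x')^\alpha$ for $x,x'$ in the support of $\mu$.
\item[(H2)] $\mu(B(x,r))\geq\kappa r^s$ for $x$ in the support of $\mu$ and $0<r\leq1$.
\item[(H3)] $\mu\{0<|\eta-1/2|\leq t\}\leq Mt^\beta$ for $t>0$.
\end{enumerate}
The exponent $s$ plays the role of the intrinsic dimension of the data.

\begin{theorem}
\label{th:learn}
Let $\Omega$ be any complete separable metric space.
\begin{enumerate}
\item[(i)] If $k\to\infty$ and $k/n\to0$, then $g_{n,k}$ is universally consistent.
\item[(ii)] For an arbitrary $\mu$, if (H1) holds with $\alpha<1$ and $m\leq n$, then
\[\E\,\err(g_{n,k})-\ell^\ast\leq\frac1{\sqrt k}+\frac2n+\frac{2LC^\alpha}{1-\alpha}\,\E\,\e_m(X)^\alpha .\]
\item[(iii)] If (H1)--(H3) hold and $k=\lceil n^{2\alpha/(2\alpha+s)}\rceil$, then
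\[\E\,\err(g_{n,k})-\ell^\ast\leq K\,n^{-\alpha(1+\beta)/(2\alpha+s)},\]
where $K$ depends only on $\alpha,\beta,s,\kappa,L,M$, and not on $\Omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
The usual bound for the $k$-NN rule in the original metric under (H1) is $k^{-1/2}+2L\,\E\,\e_k(X)^\alpha$, to be compared with (ii). The rate in (iii) cannot be improved by any learning rule when $\Omega=\R^s$, $\alpha\beta\leq s$, and the constants of the class are suitably chosen (\cite{AT}, Theorem 3.5). The same reduction serves all the classes at once, since only $k$ depends on their parameters.
\end{remark}

\begin{remark}
Part (i) does not follow from Theorem \ref{th:pestov}, because the reduction changes with $n$. It holds also in those domains, such as $\ell^2$, where the $k$-NN rule in the original metric is not universally consistent \cite{CG,pestov:III}. An independent unlabelled sample is used in a similar way, to build a Voronoi partition, by Gy\"orfi and Weiss \cite{GW}.
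\end{remark}

\subsection{Proof of Theorem \ref{th:learn}}

First we pass from one half of the sample to the other. Let $R(x)$ be the largest $\rho$-distance from $x$ to one of its $k$ $\phi_Z$-neighbours among $X_1,\ldots,X_n$.

\begin{lemma}
\label{l:transfer}
Let $m\leq n$. Outside an event of probability at most $e^{-k/2}/n$, we have $R(x)\leq D_m(x)$ for all $x\in\Omega$.
\end{lemma}

\begin{proof}
By (\ref{eq:isolate}), it suffices that every closed ball centred at some $Z_i$ and holding at least $m$ terms of $Z$ should hold at least $k$ of the points $X_1,\ldots,X_n$.

Condition on $Z_i$, and order the other $2n-1$ sample points by distance from $Z_i$, breaking ties at random. Any such ball around $Z_i$ contains the first $m-1$ of them. Their indices form a uniformly random subset, so the number of them coming from the second half is hypergeometric, with mean at least $(m-1)/2$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, this number is less than $(m-1)/4$ with probability at most $e^{-(m-1)/8}\leq e^{-k/2}n^{-2}$. Since $k\leq(m-1)/4$, a union bound over $i$ finishes the proof. \qed
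\end{proof}

The rest follows the usual analysis of local averaging rules \cite{DGL,AT,CD}. Let $X$ be a query with law $\mu$, independent of everything else. Let $\hat\eta$ and $\bar\eta$ be the averages of $Y_i$ and of $\eta(X_i)$ over its $k$ $\phi_Z$-neighbours. Given the coin tosses and all the unlabelled points, the labels are independent with means $\eta(X_i)$. Hence $\E|\hat\eta-\bar\eta|\leq1/(2\sqrt k)$, and (\ref{eq:excess}) gives
\begin{equation}
\E\,\err(g_{n,k})-\ell^\ast\leq k^{-1/2}+2\,\E|\bar\eta-\eta(X)|.
\label{eq:bias}
\end{equation}

(i) Almost surely $X$ lies in the support of $\mu$. Since $m/n\to0$, the law of large numbers shows that $\e_m(X)\to0$ in probability. By Lemmas \ref{l:full} and \ref{l:transfer}, for all $t,\lambda>0$ and large $n$,
\[\P[R(X)>t]\leq\frac1n+\frac C\lambda+\P[\e_m(X)>t/\lambda].\]
Therefore $R(X)\to0$ in probability. Given $\gamma>0$, choose a Lipschitz function $\eta'\colon\Omega\to[0,1]$, with constant $L'$ say, such that $\int|\eta-\eta'|\,d\mu<\gamma$. The reduction $\phi_Z$ is independent of $X,X_1,\ldots,X_n$, so Lemma \ref{l:stone} applies conditionally on it, with $h=|\eta-\eta'|$. We obtain
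\[\E|\bar\eta-\eta(X)|\leq3\gamma+\E\min\{1,L'R(X)\}+\gamma .\]
The middle term tends to zero and $\gamma$ is arbitrary. Now use (\ref{eq:bias}).

(ii) By Lemma \ref{l:full},
\[\E\left[D_m(X)^\alpha\mid Z,X\right]\leq\e_m(X)^\alpha\int_0^\infty\min\{1,Ct^{-1/\alpha}\}\,dt=\frac{C^\alpha}{1-\alpha}\,\e_m(X)^\alpha .\]
By Lemma \ref{l:transfer}, $\E|\bar\eta-\eta(X)|\leq1/n+L\,\E D_m(X)^\alpha$. Substitute this in (\ref{eq:bias}).

(iii) By enlarging $K$, we may assume $n$ so large that $m\leq5k\leq n$ and $r=(2m/(\kappa n))^{1/s}\leq1$. By (H2) and the Chernoff bound, each of the radii $\e_m(X),\e_m(Z_1),\ldots,\e_m(Z_n)$ exceeds $r$ with probability at most $e^{-m/4}$. (For $Z_i$, the presence of the centre in its own ball only helps.) By Lemma \ref{l:transfer} and the second claim of Lemma \ref{l:full},
\[\P[R(X)>Cr]\leq e^{-k/2}/n+(n+1)e^{-m/4},\]
which decays faster than any power of $n$.

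Put $u=\max\{k^{-1/2},L(Cr)^\alpha\}=O(n^{-\alpha/(2\alpha+s)})$ and $\Delta=|\eta(X)-1/2|$. Suppose that $R(X)\leq Cr$ and $\Delta>2u$. Then $|\bar\eta-\eta(X)|\leq\Delta/2$, and by Hoeffding's inequality the conditional probability that $g_{n,k}(X)\neq g^\ast(X)$ is at most $e^{-k\Delta^2/2}$. Split the first integral in (\ref{eq:excess}) over the sets $\{\Delta\leq2u\}$ and $\{2^iu<\Delta\leq2^{i+1}u\}$, $i\geq1$. Using (H3) and $ku^2\geq1$, we bound the expected excess error by
\[\P[R(X)>Cr]+2M(2u)^{1+\beta}+2M\sum_{i\geq1}(2^{i+1}u)^{1+\beta}e^{-4^i/2}=O(u^{1+\beta}).\]
All the constants depend only on the listed parameters. \qed

\section{Limits of Borel reduction}

\subsection{The confidence bound is optimal}

Inequality (\ref{eq:main}) is sharp up to the value of $C$. The same example shows that deterministic reductions admit no constant approximation factor.

\begin{theorem}
For every $\lambda\geq1$ there is a dataset in the Euclidean plane such that, for every random reduction, some $x$ and $k$ satisfy
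\[\P[R_k(x)>\lambda\e_k(x)]\geq\frac1{9\lambda}.\]
\end{theorem}

\begin{proof}
Let $H=\lceil2\lambda\rceil$. Take the origin and, on each of three rays meeting there at angles of $120^\circ$, the points of norms $1,\ldots,H$. Repeat each point of norm $t$ exactly $4^{H-t}$ times. Note that the distance between points on different rays is at least the larger of their norms.

With a datapoint $x$ of norm $t\geq1$ associate $k=4^{H-t+1}$. Then $\e_k(x)=1$, and only $k-1$ terms of the dataset have norm $\geq t$. There are $3H\leq9\lambda$ such pairs $(x,k)$, so it suffices to show that no injection $\phi$ has $R_k(x)\leq\lambda$ for all of them.

Suppose that $\phi$ does. Each such $x$ has a $\phi$-neighbour $x'$ of smaller norm. Every datapoint whose image lies in the closed interval between $\phi(x)$ and $\phi(x')$ occurs among the $\phi$-neighbours of $x$, and so is within $\lambda$ of $x$. Two of the three points of norm $H$ are mapped to the same side of $\phi(0)$. Call them $u$ and $v$, with $\phi(v)$ between $\phi(0)$ and $\phi(u)$. The sequence $u,u',u'',\ldots$ has decreasing norms and steps of length at most $\lambda$, and it ends at the origin. The interval of one of its steps, say from $x$ to $x'$, contains $\phi(v)$. Hence $\|x-v\|\leq\lambda<H$, and $x$ lies on the ray of $v$.

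The sequence must therefore have changed rays before reaching $x$. It can do so only from a point of norm at most $\lambda$, so $\|x\|<\lambda$. Then $\|x-v\|>H-\lambda\geq\lambda$, a contradiction. \qed
\end{proof}

\subsection{Reductions that ignore the data}

If the random reduction is drawn without looking at the dataset, dimension enters the bound again.

\begin{theorem}
Let $d\geq64$, and let $\phi$ be a random reduction of the Hamming cube $\{0,1\}^d$. There are a dataset, a query $x$ and a value of $k$ such that
\[\P\left[R_k(x)>\tfrac18\sqrt d\,\e_k(x)\right]>\tfrac12 .\]
\end{theorem}

\begin{proof}
Put $r=2\sqrt d\leq d/4$. For a query $x$, let the dataset consist of $B(x,r)$ and the complement of $B(x,d/4)$, and let $k$ be the size of $B(x,r)$. Thus $\e_k(x)\leq r$. Call $x$ {\em good} if $R_k(x)\leq d/4$, that is, if its $\phi$-neighbours are exactly the points of $B(x,r)$. By averaging over $x$, it suffices to show that for every injection $\phi$ fewer than half of the points are good.

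Suppose otherwise, and let $v$ be a good point whose image is a median of the images of the good points. The sets $A$ and $A'$ of good points with $\phi\leq\phi(v)$ and with $\phi\geq\phi(v)$ each have uniform measure at least $1/4$. The ball $B(v,d/4)$ has measure at most $e^{-d/8}<1/20$, so $A_0=A\setminus B(v,d/4)$ has measure at least $1/5$. By the bounded differences inequality \cite{mcdiarmid}, the points at distance at least $t+\sqrt{(d/2)\ln5}$ from $A_0$ form a set of measure at most $e^{-2t^2/d}$. Taking $t=\sqrt d$, we find $x\in A_0$ and $x'\in A'$ with $\rho(x,x')\leq r$.

Now $\phi(x)<\phi(v)<\phi(x')$. In the dataset of $x$, the point $x'$ is a $\phi$-neighbour of $x$ and the point $v$ is not, which is impossible. \qed
\end{proof}

For the fixed reductions of Theorem \ref{th:pestov}, the damage shows in the classification error itself. We use the fact that every linear order on a high-dimensional sphere alternates many times between two small antipodal caps. This was observed by Erschler and Mitrofanov (\cite{EM}, Lemma 6.1), and we derive it from a theorem of Ky Fan \cite{fan}: if the unit sphere of $\R^d$ is covered by open sets $A_1,\ldots,A_q$, none containing an antipodal pair, then there are $i_1<\cdots<i_d$ and a point $x$ with $(-1)^lx\in A_{i_l}$ for all $l$.

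\begin{theorem}
\label{th:fixed}
Let $d\geq2$, and let $\phi$ be a reduction of $\R^d$. There is a learning problem with $\ell^\ast=0$, satisfying (H1) and (H2) with $\alpha=s=L=1$ and $\kappa=1/3$, such that for every sample of size $n$ and every $k\leq n$ the $k$-NN rule through $\phi$ has error at least
\[\frac12-\frac{2n+1}d .\]
\end{theorem}

\begin{proof}
Cover the sphere by finitely many open caps of radius $1/d$ with distinct centres, listed in increasing order of the images of the centres. Ky Fan's theorem gives a unit vector $x$ and points $v_1,\ldots,v_d$ with $\phi(v_1)<\cdots<\phi(v_d)$ and $\|v_l-(-1)^lx\|<1/d$. Let $\mu$ be uniform on these points, and label $v_l$ by the parity of $l$.

Points with different labels are at distance more than $1$, which gives (H1). A ball of radius $r$ around $v_l$ has measure at least $1/d\geq r/2$ if $r\leq2/d$. If $r>2/d$, it contains a whole class and has measure at least $1/3$. This gives (H2).

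Fix a sample point $X_i$. As the image of a query moves away from $\phi(X_i)$ in either direction, the set of sample points preferred to $X_i$ can only grow. So $X_i$ votes exactly for the queries whose images lie in a certain interval, possibly empty. Each of these $n$ intervals separates at most two of the $\lfloor d/2\rfloor$ pairs $\{\phi(v_{2l-1}),\phi(v_{2l})\}$. The two points of every other pair have the same voters, and one of them is misclassified. The error is therefore at least $(\lfloor d/2\rfloor-2n)/d$. \qed
\end{proof}

These problems also satisfy (H3) for every $\beta$, with $M=2^\beta$. Now apply Theorem \ref{th:fixed} to the finite-dimensional subspaces of $\ell^2$. For any reduction of $\ell^2$ fixed in advance, the worst-case excess error on this class is at least $1/2$ at every sample size. On the same class, Theorem \ref{th:learn} gives $O(n^{-(1+\beta)/3})$.

\section{Discussion}

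Theorem \ref{th:pestov} says that one real coordinate is enough for consistency. Theorems \ref{th:main} and \ref{th:learn} say that it is also enough for approximate $k$ nearest neighbours and for optimal rates, provided that the coordinate is chosen after seeing unlabelled data. The dimension of the domain affects a fixed reduction, but it does not affect a reduction adapted to the data. What remains in the rates is the intrinsic dimension $s$, which no learning rule can avoid.

Our results do not bear on the computational curse of dimensionality. The hierarchy takes time polynomial in $n$ and in the logarithm of the ratio of the largest to the smallest distance in $S$, but evaluating $\phi_Z(x)$ requires the nearest datapoint to $x$. The constant $C$ is also far too large to suggest practical use, and its best value is unknown to us.

Two further questions remain. We do not know whether the sample has to be split, that is, whether a reduction satisfying (\ref{eq:main}) for the voting sample itself can give a universally consistent rule. Nor do we know whether Theorem \ref{th:learn}(ii) has an analogue for $\alpha=1$ with an absolute constant. The tail $1/\lambda$ is not integrable, so this would require a bound that is better on average over the queries than for the worst one.

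\end{document}
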